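\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Epi}{Epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}

\title{Lagrange Multipliers and Duality in Set-Valued Convex Programming via an Explicit Pointed Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Garc\'ia-Casta\~no and Melguizo Padial on pointed closed convex processes as Lagrange multipliers of set-valued convex programs. A multiplier is written down directly from a Slater point and is verified by one convex combination, without separation or limiting arguments. The same proof covers every process in the family considered by those authors and turns their complementary slackness inclusion into an equality. A supporting hyperplane is needed only to see that this family, which is defined through such hyperplanes, is non-empty. Strong duality follows, as does an extension to locally convex spaces when the constraint space has a continuous norm.
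\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C25, 90C46, 90C48

\section{Introduction}

Set-valued optimization studies programs in which the objective and the constraints assign a set to each decision. One of its basic tasks is to remove the constraints by means of a multiplier without losing the optimal points. The appropriate kind of multiplier depends on what is meant by a solution.

In the vector approach, solutions are Pareto minimal points or variants of them, and the traditional multipliers are continuous linear operators; see \cite{Corley,Jahn,KTZ}. In the set and lattice approaches, whole sets are compared, and maps whose values are half-spaces serve as dual variables; see \cite{Hamel,HL}.

Garc\'ia-Casta\~no and Melguizo Padial brought closed convex processes into the vector approach in \cite{GM19}. In \cite[Theorem~3.9]{GM22} they proved that, under the Slater condition, every member of a family $\Gamma_{y_0}$ of pointed processes is a multiplier at a given nondominated point $y_0$ of a convex program. The point need not be attained or properly efficient. To obtain a member of the family, they separate two convex sets, exclude vertical hyperplanes, analyse the closure of the cone spanned by a ball, and check that this cone defines a process with full domain \cite[Remark~2, Lemmas~3.7 and~3.8]{GM22}. Their later result for nonconvex programs \cite[Theorem~3.5]{GM26} concerns processes whose graphs have non-empty core, and is proved with a sublinear separating functional.

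In this paper we replace that construction by the formula
\[
\Delta_0(z)=\{te : t\geq \|z\|/r\},
\]
where the vector $e$ and the number $r>0$ are read off from a Slater point. Closedness, convexity, pointedness, and fullness of the domain are visible in the formula. The multiplier property comes from the fact that a point strictly between a point of a convex set and an interior point is again interior. The theorem of \cite{GM22} is recovered in full, and no result of that paper is used.

The ingredients have precedents. Moving along a segment towards a Slater point is a classical device for scalar exact penalties and error bounds \cite{Zangwill,Robinson}; see also \cite{Bertsekas}. Multipliers and penalty terms that point in one fixed direction are familiar in vector optimization \cite{Corley,HTY,Ye}. Condition (\ref{key}) below is a variant of \cite[Assumption~1(c)]{GM26}, and we verify it for $\Gamma_{y_0}$ with the same two inequalities as \cite{GM22}. Our contribution is to observe that the scalar device produces the pointed multipliers of \cite{GM22}, and that every conclusion of the theorem can be read directly from (\ref{key}).

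Section~\ref{prelim} fixes the terminology. Section~\ref{mult} states the program and proves the multiplier theorem, Theorem~\ref{main}. Section~\ref{dual} derives duality and discusses locally convex spaces. Section~\ref{concl} gives a summary and two questions. The sensitivity results of \cite{GM22}, which concern a different process, are not treated here.

\section{Preliminaries and Notation}\label{prelim}

Let $Y$ and $Z$ be real normed spaces with topological duals $Y^*$ and $Z^*$. Cones contain the origin. A cone $K\subset Y$ is pointed if $K\cap(-K)=\{0\}$, solid if $\inte K\neq\emptyset$, and proper if $\{0\}\neq K\neq Y$. A process is a map $\Delta:Z\rightrightarrows Y$ whose graph is a cone; it is called closed, convex, or pointed when its graph is. We write $P(Z,Y)$ for the set of closed convex processes with $\Delta(z)\neq\emptyset$ for all $z\in Z$. The image of a set under a set-valued map is the union of the images of its points.

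Fix proper solid convex cones $Y_+\subset Y$ and $Z_+\subset Z$, not necessarily closed or pointed. We write $y\leq y'$ if $y'-y\in Y_+$, and $y<y'$ if $y'-y\in\inte Y_+$. A set-valued map $F$ into $Y$ is $Y_+$-convex if $\Epi F:=\{(x,y):y\in F(x)+Y_+\}$ is convex, and similarly for $Z$. A point $y$ is nondominated by $A\subset Y$ if $A\cap(y-Y_+)\subset y+Y_+$; it is a minimal point of $A$ if also $y\in A$. Note that
\begin{equation}\label{strict}
\text{if $y$ is nondominated by $A$, then no $a\in A$ satisfies $a<y$.}
\end{equation}
Otherwise $a<y\leq a$, so $0\in\inte Y_++Y_+\subset\inte Y_+$ and $Y_+=Y$.

If $C$ is convex and $0<\lambda<1$, then
\begin{equation}\label{segment}
(1-\lambda)C+\lambda\inte C\subset\inte C,
\end{equation}
since the left side is an open subset of $C$.

\section{Problem Formulation and Set-Valued Lagrange Multipliers}\label{mult}

We first recall from \cite{GM22} the program, the notion of multiplier, and the family $\Gamma_{y_0}$. We then define the explicit process, show that it belongs to this family, and prove the theorem.

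Let $\Omega$ be a convex subset of a normed space $X$, let $F:\Omega\rightrightarrows Y$ be $Y_+$-convex, and let $G:\Omega\rightrightarrows Z$ be $Z_+$-convex. For $z\in Z$, consider
\[
\text{Min } F(x)\quad\text{such that}\quad x\in\Omega,\ \ z\in G(x)+Z_+. \tag{$P(z)$}
\]
Let $V(z)$ be the union of the sets $F(x)$ over the feasible solutions $x$ of $(P(z))$, and put
\[
E:=\Graph(V+Y_+)=\{(z,y): y\in V(z)+Y_+\}.
\]
This set is convex, being a projection of $\{(x,z,y):(x,z)\in\Epi G,\ (x,y)\in\Epi F\}$.

A process $\Delta:Z\rightrightarrows Y$ determines the program
\[
\text{Min } F(x)+\Delta(G(x)+Z_+)\quad\text{such that}\quad x\in\Omega. \tag{$P[\Delta]$}
\]
Its set of values is
\begin{equation}\label{values}
\Psi(\Delta):=\bigcup_{x\in\Omega}\bigl(F(x)+\Delta(G(x)+Z_+)\bigr)=\bigcup_{z\in Z}\bigl(V(z)+\Delta(z)\bigr)\supset V(0),
\end{equation}
where the inclusion holds because $0\in\Delta(0)$.

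\begin{definition}
A \emph{nondominated point} of a program is a point that lies in the closure of its set of values and is nondominated by that set. The set of such points for $(P(0))$ is denoted by $ND(P(0))$. A closed convex process $\Delta$ is a \emph{Lagrange multiplier} of $(P(0))$ at $y_0\in ND(P(0))$ if $y_0$ is a nondominated point of $(P[\Delta])$.
\end{definition}

\begin{definition}
Let $y_0\in ND(P(0))$. The set $\mathcal S'_{Y_+}(y_0)$ consists of the non-zero functionals $(z^*,y^*)\in Z^*\times Y^*$ that are non-negative on $Z_+\times Y_+$ and satisfy
\begin{equation}\label{support}
\langle z^*,z\rangle+\langle y^*,y-y_0\rangle\geq0\qquad\text{for all }(z,y)\in E.
\end{equation}
For such a functional, $\Lambda_{(z^*,y^*)}$ consists of the processes $\Delta\in P(Z,Y)$ with
\begin{equation}\label{lambda}
\langle y^*,w\rangle>\langle z^*,z\rangle\qquad\text{for all }(z,w)\in\Graph\Delta\setminus\{(0,0)\}.
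\end{equation}
The union of all the sets $\Lambda_{(z^*,y^*)}$ is denoted by $\Gamma_{y_0}$.
\end{definition}

These are \cite[Definitions~3.3 and~3.5]{GM22}, with the open half-space written out. Condition (\ref{lambda}) cannot hold at two opposite points, so every $\Delta\in\Gamma_{y_0}$ is pointed.

\begin{assumption}[Slater constraint qualification]\label{slater}
There are $x_1\in\Omega$, $y_1\in F(x_1)$, and $z_1\in G(x_1)\cap(-\inte Z_+)$.
\end{assumption}

The requirement $F(x_1)\neq\emptyset$ is implicit in \cite{GM22}, where $F$ is applied to the feasible set and images are defined for subsets of the domain.

\begin{definition}\label{explicit}
Let $y_0\in ND(P(0))$ and let Assumption~\ref{slater} hold. Choose $r>0$ such that the ball $B:=\{b\in Z:\|b\|\leq r\}$ lies in $z_1+\inte Z_+$, and choose a non-zero $e\in y_1-y_0+\inte Y_+$. The \emph{Slater process} is
\[
\Delta_0(z):=\{te:t\geq\|z\|/r\},\qquad z\in Z.
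\]
\end{definition}

The graph of $\Delta_0$ is a copy of the epigraph of the norm $\|\cdot\|/r$ inside the closed subspace $Z\times\R e$. Hence $\Delta_0\in P(Z,Y)$ and $\Delta_0$ is pointed. The non-zero points of its graph are the points $t(b,e)$ with $t>0$ and $b\in B$. Moreover,
\begin{equation}\label{geometry}
B\times\{y_0+e\}\subset\inte E\qquad\text{and}\qquad(0,y_0)\notin\inte E.
\end{equation}
Indeed, $B\times\{y_0+e\}$ lies in the open subset $(z_1+\inte Z_+)\times(y_1+\inte Y_+)$ of $E$. If $(0,y_0)$ were interior, then $y_0-k\in V(0)+Y_+$ for some small $k\in\inte Y_+$, against (\ref{strict}).

The next statement recovers \cite[Lemma~3.8]{GM22}, with one process serving all the functionals. It is not used in the proof of Theorem~\ref{main}. It relies on the support theorem \cite[Section~5.12]{Luenberger}: if $C$ is convex with non-empty interior and $p\notin\inte C$, then some non-zero continuous linear functional $h$ satisfies $h\geq h(p)$ on $C$.

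\begin{proposition}\label{nonempty}
Let $y_0\in ND(P(0))$ and let Assumption~\ref{slater} hold. Then $\mathcal S'_{Y_+}(y_0)\neq\emptyset$, and $\Delta_0\in\Lambda_{(z^*,y^*)}$ for every $(z^*,y^*)\in\mathcal S'_{Y_+}(y_0)$. In particular, $\Delta_0\in\Gamma_{y_0}$.
\end{proposition}

\begin{proof}
By (\ref{geometry}) and the support theorem, some non-zero functional satisfies (\ref{support}). It is bounded below on $(z_1,y_1)+Z_+\times Y_+\subset E$, hence non-negative on $Z_+\times Y_+$. So it belongs to $\mathcal S'_{Y_+}(y_0)$.

A non-zero linear functional has no local minimum. Thus, for any $(z^*,y^*)\in\mathcal S'_{Y_+}(y_0)$ and $b\in B$, inequality (\ref{support}) is strict at the interior point $(-b,y_0+e)$ of $E$. This says that $\langle y^*,e\rangle>\langle z^*,b\rangle$, which is (\ref{lambda}) for $\Delta_0$.
\end{proof}

Case (a) of the following theorem contains \cite[Theorem~3.9]{GM22}. Case (b) is proved separately in order to obtain a multiplier without any functional.

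\begin{theorem}\label{main}
Let $y_0\in ND(P(0))$. Suppose that
\begin{itemize}
\item[\rm(a)] $\Delta\in\Gamma_{y_0}$, or
\item[\rm(b)] Assumption~\ref{slater} holds and $\Delta=\Delta_0$.
\end{itemize}
Then $\Delta$ is a Lagrange multiplier of $(P(0))$ at $y_0$. If, in addition, $y_0\in F(x_0)$ for a feasible solution $x_0$ of $(P(0))$, then $y_0$ is a minimal point of $(P[\Delta])$ attained at $x_0$, and
\begin{equation}\label{slack}
\Delta(G(x_0)+Z_+)\cap(-Y_+)=\{0\}.
\end{equation}
\end{theorem}

\begin{proof}
We claim that
\begin{equation}\label{key}
w\in\Delta(z)\ \text{ and }\ (z,y_0-w)\in E\quad\Longrightarrow\quad(z,w)=(0,0).
\end{equation}
In case (a), let $\Delta\in\Lambda_{(z^*,y^*)}$. Then (\ref{support}) gives $\langle y^*,w\rangle\leq\langle z^*,z\rangle$, and (\ref{lambda}) forces $(z,w)=(0,0)$. In case (b), a non-zero pair has the form $(z,w)=t(b,e)$ with $t>0$ and $b\in B$. Then (\ref{segment}) and the first part of (\ref{geometry}) give
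\[
(0,y_0)=\frac1{1+t}\,(tb,\,y_0-te)+\frac t{1+t}\,(-b,\,y_0+e)\in\inte E,
\]
against the second part of (\ref{geometry}). The claim is proved.

By (\ref{values}), $y_0\in\cl V(0)\subset\cl\Psi(\Delta)$. Suppose that $y+w\leq y_0$ with $y\in V(z)$ and $w\in\Delta(z)$. Then $(z,y_0-w)\in E$, so $(z,w)=(0,0)$ by (\ref{key}). Thus $y+w\in V(0)$, and $y_0\leq y+w$ because $y_0$ is nondominated by $V(0)$. Therefore $\Delta$ is a Lagrange multiplier.

Finally, let $x_0$ be feasible with $y_0\in F(x_0)$. Then $0\in\Delta(0)\subset\Delta(G(x_0)+Z_+)$, so $(P[\Delta])$ attains the nondominated point $y_0$ at $x_0$. If $z\in G(x_0)+Z_+$ and $w\in\Delta(z)\cap(-Y_+)$, then $y_0\in V(z)$ and $(z,y_0-w)\in E$. Hence $w=0$ by (\ref{key}), which proves (\ref{slack}).
\end{proof}

\begin{remark}
In \cite{GM22} the left side of (\ref{slack}) is shown to lie in $Y_+\cap(-Y_+)$, so (\ref{slack}) is sharper when $Y_+$ is not pointed. Case (a) uses neither the Slater condition nor the convexity of the program.
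\end{remark}

The process $\Delta_0$ depends on $y_0$ only through the inequality $y_1<y_0+e$. One process can therefore serve many nondominated points, as we now illustrate.

\begin{example}
Let $\Omega=X=Y=\R^2$, $Y_+=\R^2_+$, $Z=\R$, $Z_+=\R_+$, $F(x)=\{x\}$, and $G(x)=\{\|x\|_2-1\}$. Then $V(0)$ is the closed unit disc, and $ND(P(0))$ is the part of the unit circle in $-\R^2_+$. Take $x_1=y_1=(0,0)$, $z_1=-1$, $r=1/2$, and $e=(2,2)$. These choices are admissible for every $y_0\in ND(P(0))$. So
\[
\Delta_0(z)=\{(s,s):s\geq4|z|\}
\]
is a Lagrange multiplier along the whole arc. This includes the end points $(-1,0)$ and $(0,-1)$, where no functional with strictly positive weights is minimized over $V(0)$.
\end{example}

\section{Duality}\label{dual}

We now recover the duality theorem \cite[Theorem~4.2]{GM22}, with an explicit dual solution. For $\Delta\in P(Z,Y)$, let $\Phi(\Delta)$ be the set of nondominated points of $(P[\Delta])$. The dual program is
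\[
\text{WMax }\Phi(\Delta)\quad\text{such that}\quad\Delta\in P(Z,Y). \tag{$D(0)$}
\]
A pair $(\Delta,y)$ with $\Delta\in P(Z,Y)$ and $y\in\Phi(\Delta)$ is a \emph{weak maximizer} of $(D(0))$ if there are no $\Delta'\in P(Z,Y)$ and $y'\in\Phi(\Delta')$ with $y<y'$. The argument for (i) below is that of \cite{GM22}, included for completeness.

\begin{theorem}\label{duality}
Let $y_0\in ND(P(0))$.
\begin{itemize}
\item[\rm(i)] There are no $\Delta\in P(Z,Y)$ and $y\in\Phi(\Delta)$ with $y_0<y$.
\item[\rm(ii)] Under Assumption~\ref{slater}, $\Delta_0\in\Gamma_{y_0}$ and $(\Delta_0,y_0)$ is a weak maximizer of $(D(0))$. If $y_0\in F(x_0)$ for a feasible solution $x_0$, then $(P[\Delta_0])$ attains $y_0$ at $x_0$ and {\rm(\ref{slack})} holds for $\Delta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $y_0<y$, then $y-\inte Y_+$ is a neighbourhood of $y_0$, so it meets $V(0)\subset\Psi(\Delta)$. By (\ref{strict}), $y\notin\Phi(\Delta)$. This proves (i). Part (ii) follows from (i), Proposition~\ref{nonempty}, and Theorem~\ref{main}.
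\end{proof}

The last question in \cite[Section~6]{GM22} asks whether the lemma on cones spanned by balls can be avoided, so that the theory extends to locally convex spaces. We have avoided it, with the following consequence.

\begin{remark}\label{lcs}
Let $Y$ and $Z$ be Hausdorff locally convex spaces, and suppose that $Z$ has a continuous norm. Adding a suitable continuous seminorm, we obtain a continuous norm $p$ with $B:=\{b:p(b)\leq1\}\subset z_1+\inte Z_+$. Put $\Delta_0(z):=\{te:t\geq p(z)\}$. Lines in $Y$ are closed, and (\ref{segment}) and the support theorem remain valid. Hence Proposition~\ref{nonempty} and Theorems~\ref{main} and~\ref{duality} hold with the same proofs.

The hypothesis on $Z$ cannot simply be dropped. Let $Y=\R$, $Y_+=\R_+$, and $\Delta\in\Lambda_{(z^*,y^*)}$. Since $\Delta$ has full domain, (\ref{lambda}) excludes $y^*=0$, so we may take $y^*=1$. Then $q(z):=\min\Delta(z)$ exists and is sublinear, and $n(z):=q(z)+q(-z)>0$ for $z\neq0$. As $n(z)\in\Delta(0)$, we have $\Delta(0)=\R_+$, so the epigraph of $q$ is the closed set $\Graph\Delta$. Thus $n$ is a lower semicontinuous norm, and it is continuous if $Z$ is barrelled. The Fr\'echet space $\R^{\mathbb N}$ has no continuous norm. So $\Gamma_{y_0}=\emptyset$ for scalar programs with $Z=\R^{\mathbb N}$, preordered for instance by the first coordinate.
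\end{remark}

\section{Conclusions}\label{concl}

A Slater point places a copy of a ball of $Z$ in the interior of the convex set $E$, while $(0,y_0)$ is not interior to $E$. The cone with vertex $(0,y_0)$ that opens away from this ball can therefore meet $E$ only at its vertex. This observation is all that is needed to produce a pointed closed convex multiplier and a solution of the dual program. The processes in $\Gamma_{y_0}$ share the same intersection property by their definition, so one proof covers them all.

Two questions remain. The choice of $e$ uses the interior of $Y_+$: which explicit multipliers are available when that interior is empty? Also, Remark~\ref{lcs} shows that $\Gamma_{y_0}$ can be empty when $Z$ has no continuous norm: which convex programs in such spaces still have multipliers in $P(Z,Y)$ that are not pointed?

\end{document}
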